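\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\ind}{\mathbf{1}}

\title{Which Predictors Can Be Adapted under Missingness Shift?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
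When record keeping improves, a model must be trained on records that are less complete than those it will see in deployment. If entries are underreported completely at random, the target distribution is known to be identified. We determine exactly which classes of predictors can be adapted with polynomially many labeled examples. For agnostic classification with an arbitrary binary class, and for least-squares regression over its ensembles, we prove that:
(i) polynomial adaptation is possible if and only if the VC dimension and an explicit interaction norm of the class are polynomially bounded;
(ii) the answer does not depend on the size of the shift, so a class that can be adapted from 1\% missingness to complete records can also be adapted from 99\%;
(iii) one procedure succeeds whenever any procedure does, by deleting \emph{more} entries, flipping some labels, and minimizing an empirical risk;
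and (iv) the number of labels is independent of the dimension if and only if the VC dimension and the deletion sensitivity are bounded. Deletion sensitivity is the largest number of entries in a record whose individual deletion changes a prediction. For sensitivity $\sigma$ and a $\rho$-fold increase in reporting, the worst-case exponent of the sample complexity is $\rho^{\Theta(\sigma)}$. The last result rests on a new structure theorem for Boolean functions whose sensitivity is bounded in only one direction.
\end{abstract}

\section{Introduction}

Consider a clinic that replaces handwritten patient histories with an electronic questionnaire. Symptoms that used to go unrecorded now appear in the chart. The clinic has years of outcomes attached to the old charts and none attached to the new ones. In both systems, a blank entry can mean either that a symptom was absent or that nobody wrote it down.

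\citet{zhou} formalized this problem as Domain Adaptation under Missingness Shift (DAMS). For underreporting completely at random (UCAR), they proved that the labeled target distribution is identified, and they gave two adjustments. One is a closed form for linear regression. The other works for any model class: it deletes source entries until the source looks like the target. That is of no use to our clinic, whose source already has too few entries, and they left open what a general adjustment should be in this case. Their identification formula is then an alternating sum with exponentially many terms, so it does not say whether adaptation is statistically feasible.

Feasibility turns out to depend on the predictor in a way that the usual measures of capacity do not detect. Compare a rule that flags patients with \emph{any} symptom from a long list to a rule that flags patients with \emph{all} of them. With labeled target data, the two are equally easy to evaluate. With the old charts, the first can be evaluated at a cost that does not depend on the length of the list, while the cost for the second is not polynomial. Which predictors can be adapted, and by what method?

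We answer both questions for every binary hypothesis class, in classification and in regression over ensembles. The deciding quantity measures how deletions of different entries interact in their effect on a prediction. A class is polynomially adaptable exactly when its VC dimension is polynomial and its total interaction of order $k$ at any record is at most $\mathrm{poly}(d)\,C^k$. This condition does not involve the missingness rates, so adaptability to one nontrivial shift size implies adaptability to all of them. Whenever the condition holds, a \emph{signed missingness filter} reduces adaptation to empirical risk minimization.

For bounds that are independent of the dimension, the condition becomes much simpler. We prove that if at most $\sigma$ single deletions can change a prediction, then the total interaction of order $k$ is at most $(C\sigma)^k$, for every $k$. It follows that dimension-free adaptation is characterized by two integers, the VC dimension and $\sigma$. Our results cover ensembles of trees of logarithmic depth, rule lists of bounded width and any length, and max-pooling networks with a bounded number of channels. They exclude long conjunctions and unrestricted linear classifiers.

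\section{Related Work}

Learning from corrupted attributes has mostly been studied one class at a time, beginning with conjunctions and related classes \citep{goldman,decatur}. There are corrections for linear regression \citep{loh,zhou} and minimax rates for logistic regression \citep{choudhury}. The closest work is that of \citet{kou}, who ask which concept classes can be learned from polynomially many erased examples. Their masks are visible and their labels are noiseless. For halfspaces of margin $\gamma$, they show that the sample complexity is $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$, and that it drops to $O(\gamma^{-2})$ given clean unlabeled data. We settle the corresponding question for all classes in DAMS, where masks are hidden and labels are arbitrary. Our upper bounds apply in their model. Our characterization does not (see Proposition~\ref{prop:indicators}).

In lossy population recovery \citep{dvir}, one estimates the probability of a single string from erased samples. In our terms, this is the evaluation of one disjunction. \citet{moitra} obtained polynomial complexity at every erasure rate, and \citet{de} and \citet{polyanskiy} proved sharp bounds. We borrow from these papers the use of complex analysis to invert a noise operator. Theorem~\ref{thm:free} identifies all Boolean functions that share the dimension-free behavior of a disjunction.

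Adding noise and extrapolating back is the idea behind SIMEX \citep{cook}, which \citet{kuchenhoff} extended to misclassified variables. \citet{genans} add missingness and use Richardson extrapolation to reduce the bias of stochastic gradients. Our filter belongs to this family, and its weights come from classical rational interpolation \citep{walsh}. What is new is that it has polynomial cost for every class for which any method has.

Finally, our structure theorem concerns Boolean sensitivity. \citet{kenyon} bound the number of disjoint small sensitive blocks, \citet{gopalan} prove a switching lemma that controls high-order structure at a random input, and \citet{huang} bounds the degree. These results assume that sensitivity is bounded in both directions. We restrict only deletions, which permits unbounded degree, and we need a conclusion at every input. \citet{knop} study a one-directional \emph{block} sensitivity and its relation to sparse polynomials. Our counting argument plants a block in a random set, an idea familiar from work on sunflowers \citep{alweiss}.

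\section{Problem Setup}
\label{sec:setup}

\paragraph{DAMS with UCAR}
We use the model of \citet{zhou}. The source $s$ and the target $t$ share an arbitrary law of clean data $(X,Y)$, with $X\in\R^d$. In domain $e\in\{s,t\}$ one observes $\Xt^e=X\odot\xi^e$. The entries $\xi^e_j\sim\mathrm{Bernoulli}(1-m^e_j)$ are unobserved, and are independent of each other and of $(X,Y)$. We assume $m^s_j<1$ and define the reporting ratios
\[
\rho_j=\frac{1-m^t_j}{1-m^s_j}.
\]
A shift has \emph{size at most} $\rho$ if $\rho_j\le\rho$ for all $j$. The non-parametric adjustment of \citet{zhou} covers $\rho\le1$. Throughout this paper, $\rho>1$.

\paragraph{Two Tasks}
Let $\cH$ be a class of functions $\R^d\to\{0,1\}$, subject to the usual measurability conditions. Only differences between hypotheses matter, so we fix any $h_0\in\cH$ and put $\cF=\{h-h_0:h\in\cH\}$. If $\cH$ contains the zero function, one can take $\cF=\cH$.
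\begin{itemize}
\item In \emph{classification}, $Y\in\{\pm1\}$, the loss of $h$ is $\ind[2h(x)-1\ne y]=\frac{1+y}{2}-yh(x)$, and the benchmark class is $\cH$.
\item In \emph{regression}, $Y\in[-1,1]$, the loss is squared error, and the benchmark is the class of ensembles $\cE=\mathrm{conv}(\cF\cup-\cF)$.
\end{itemize}
An ensemble can have any number of members, and a larger total weight can be accommodated by rescaling $Y$. Boosted trees and linear models on binary features are of this form.

\paragraph{Sample Complexity}
A learner receives $n$ labeled source examples, the ratios $\rho_j$, and the laws of $\Xt^s$ and $\Xt^t$. It may be randomized and may output a predictor outside the benchmark class. The side information only strengthens our lower bounds. For our upper bounds, polynomially many unlabeled examples can replace it (Proposition~\ref{prop:ratios}).

For either task, let $n(\cH,\epsilon,\rho)$ be the least $n$ for which some learner has the following guarantee. For every clean law and every shift of size at most $\rho$, with probability at least $2/3$, its target risk exceeds the infimum over the benchmark class by at most $\epsilon$.

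\begin{definition}[Adaptability]
Let $(\cH_d)$ be a sequence of classes and let $b_d\ge2$ be a sequence of numbers, called the budget. A task is \emph{adaptable at $\rho$} if there is a constant $c$ such that $n(\cH_d,\epsilon,\rho)\le(b_d/\epsilon)^c$ for all $d$ and all $\epsilon\in(0,1)$.
\end{definition}

The budget $b_d=d+1$ gives \emph{polynomial} adaptability, and $b_d=2$ gives \emph{dimension-free} adaptability.

\section{Cost of Adaptation}
\label{sec:cost}

We now define the two quantities that govern the cost. For $B\subseteq[d]$, write $x^{-B}$ for $x$ with the entries in $B$ set to zero. The \emph{interaction} of a set $S\subseteq[d]$ at $x$ is the mixed difference
\[
D_Sf(x)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}f(x^{-B}).
\]
It vanishes if $x_j=0$ for some $j\in S$. By M\"obius inversion, $f(x^{-B})=\sum_{S\subseteq B}D_Sf(x)$.

\begin{definition}[Interaction Norm and Deletion Sensitivity]
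For $\lambda\in(0,\frac12]$, let
\[
\|f\|_\lambda=\sup_x\sum_{S\subseteq[d]}\lambda^{|S|}|D_Sf(x)|,
\qquad
\sigma(f)=\max_x\big|\{j:f(x^{-\{j\}})\ne f(x)\}\big|.
\]
For a class, let $\Lambda_\lambda(\cH)=\max\{1,\sup_{f\in\cF}\|f\|_\lambda\}$ and $\sigma(\cH)=\max\{1,\max_{f\in\cF}\sigma(f)\}$.
\end{definition}

A different choice of $h_0$ changes $\Lambda_\lambda(\cH)$ and $\sigma(\cH)$ by a factor of at most two.

\begin{example}[Trees]\label{ex:trees}
A decision tree of depth $k$ with single-feature splits has $\|h\|_\lambda\le(1+2\lambda)^k$.
\end{example}

\begin{example}[Rule Lists and Max Pooling]\label{ex:lists}
A rule of width $w$ is a conjunction of at most $w$ single-feature conditions, each false when its feature is zero. A rule list returns the label of the first rule that fires, or a default label. Whatever its length, it has $\sigma(h)\le w$. The same bound holds for $h(x)=\varphi(\max_j a_{1j}(x_j),\dots,\max_j a_{wj}(x_j))$, where $\varphi$ is arbitrary, $a_{ij}\ge0$, and $a_{ij}(0)=0$.
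\end{example}

\begin{example}[Conjunctions]\label{ex:and}
If $h$ agrees with $x_1x_2\cdots x_k$ on $\{0,1\}^d$, then $\|h\|_\lambda\ge(1+\lambda)^k$.
\end{example}

These bounds are verified in Appendix~\ref{app:examples}.

\paragraph{Observing $\xi$}
One might expect some classes to tolerate mild missingness and become intractable under severe missingness. This does happen when the clean data have no zeros, so that the mask is visible (proof in Appendix~\ref{app:indicators}).

\begin{proposition}\label{prop:indicators}
Restrict clean records to $\{\pm1\}^d$ and let $m^t=0$. For all large $d$, there is a class of two hypotheses for which classification takes $\mathrm{poly}(1/\epsilon)$ examples when every $m^s_j=0.01$, but takes $e^{\Omega(d)}$ examples at $\epsilon=1/5$ when every $m^s_j=0.95$.
\end{proposition}

We show next that no such class exists under underreporting.

\section{Characterization Results}
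\label{sec:characterization}

We begin with a necessary condition. Adapting to accuracy $5^{-k}$ limits the interactions of order $k$ (proof in Appendix~\ref{app:lower}).

\begin{lemma}\label{lem:lower}
For either task, $\VC(\cH)\le2\,n(\cH,\frac1{25},\rho)$. Moreover, for all $f\in\cF$, $x\in\R^d$, and $k\ge1$,
\[
\sum_{|S|=k}|D_Sf(x)|\le\frac{9\,n(\cH,5^{-k},\rho)^2}{(2(\rho-1))^k}.
\]
Both bounds hold even if the learner only has to handle the single shift $m^s_j=1-1/\rho$, $m^t_j=0$.
\end{lemma}

The proof uses the fact that interactions are integers. Each nonzero interaction therefore gives a way to change target risks by at least $2^{-k}$. In the source, the changes that come from different sets $S$ are orthogonal, so their average is hard to detect. Our main theorem says that this is the only obstruction besides the VC dimension.

\begin{theorem}[Characterization of Adaptability]\label{thm:main}
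For every sequence of classes $(\cH_d)$ and every budget $(b_d)$, the following are equivalent.
\begin{enumerate}[(a)]
\item For some $\rho>1$, at least one of the two tasks is adaptable at $\rho$.
\item There are constants $\lambda\in(0,\frac12]$ and $c$ such that $\VC(\cH_d)\le b_d^c$ and $\Lambda_\lambda(\cH_d)\le b_d^c$ for all $d$.
\item For every $\rho>1$, both tasks are adaptable at $\rho$, and Algorithm~\ref{alg:filter} achieves this.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:assembly}.

\begin{remark}
By Examples~\ref{ex:trees} and~\ref{ex:and}, trees with threshold splits, at most $d$ leaves, and depth at most $k_d<d$ are polynomially adaptable if and only if $k_d=O(\log d)$. The same holds for their ensembles. Linear classifiers include the zero function and all conjunctions, so they are not polynomially adaptable at any $\rho>1$, even with unlimited unlabeled data.
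\end{remark}

Condition (b) involves interactions of every order. The next theorem bounds all of them in terms of the first order, with no dependence on $d$ (proof in Appendix~\ref{app:sensitivity}).

\begin{theorem}[Single Deletions Control All Interactions]\label{thm:structure}
Let $f:\R^d\to\{-1,0,1\}$ satisfy $\sigma(f)\le\sigma$, where $\sigma\ge1$. Then $\|f\|_\lambda\le2$ for $\lambda=1/(1056\sigma)$. In particular, for all $x$ and $k$,
\[
\sum_{|S|=k}|D_Sf(x)|\le2(1056\sigma)^k.
\]
\end{theorem}

The main step is to count the minimal sets whose deletion changes $f(x)$. Suppose that we delete such a set together with a small random fraction of the other entries. We can then recover most of the set by asking which deleted entries would change the value if restored. Low sensitivity makes this test reliable, and that limits how many minimal sets there can be.

As a consequence, dimension-free adaptation at one fixed accuracy already implies it at every accuracy and every shift size (proof in Appendix~\ref{app:assembly}).

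\begin{theorem}[Dimension-Free Adaptability]\label{thm:free}
For every sequence of classes $(\cH_d)$, the following are equivalent.
\begin{enumerate}[(a)]
\item For some $\rho>1$ and at least one task, $\sup_d n(\cH_d,\frac1{25},\rho)<\infty$.
\item $\sup_d\VC(\cH_d)<\infty$ and $\sup_d\sigma(\cH_d)<\infty$.
\item For every $\rho>1$, both tasks are dimension-free adaptable at $\rho$.
\end{enumerate}
Moreover, there is an absolute constant $C$ such that, for every class and both tasks,
\begin{equation}\label{eq:free}
n(\cH,\epsilon,\rho)\le C\,(\VC(\cH)+1)\,(16/\epsilon)^{16\rho^{2112\sigma(\cH)}}.
\end{equation}
\end{theorem}

The exponent in \eqref{eq:free} must grow exponentially with the sensitivity (proof in Appendix~\ref{app:tight}).

\begin{theorem}\label{thm:tight}
Let $\sigma\ge1$ be an integer, $\rho>1$, and $0<\kappa<\rho^\sigma-1$. For every sufficiently small $\epsilon$, there are a dimension $d$ and a class $\cH$ of two hypotheses with $\sigma(\cH)\le\sigma$ for which classification has $n(\cH,\epsilon,\rho)\ge\epsilon^{-\kappa}$.
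\end{theorem}

Thus, for fixed $\rho$, the worst-case exponent is $\rho^{\Theta(\sigma)}$ as $\sigma$ grows. For $\sigma=1$, the construction reduces to lossy population recovery, where \citet{polyanskiy} found the exact exponent.

\section{Estimation Results}
\label{sec:estimation}

\paragraph{A signed missingness filter}
Consider the family of domains, indexed by $v\ge1$, in which feature $j$ is reported with probability $(1-m^t_j)v^{-\alpha_j}$. The target is $v=1$. We choose the exponents $\alpha_j$ and a number $V$ so that every domain with $v\ge V$ can be simulated by deleting source entries. A bound on the interaction norm makes the correlation between $Y$ and a predictor a bounded holomorphic function of $v$ on a half-plane. Its value at $v=1$ is then close to a signed combination of values that we can simulate. Negative weights are implemented by flipping labels.

\begin{algorithm}[ht]
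\caption{Signed missingness filter, with parameters $\rho>1$, $\lambda\in(0,\frac12]$, and an integer $N\ge1$}
\label{alg:filter}
\begin{algorithmic}[1]
\STATE Set $V=\rho^{2/\lambda}$, $\alpha_j=\max\{0,\ln\rho_j\}/\ln V$, and $v_i=V(1+i/N)$ for $i=1,\dots,N$.
\STATE Compute
\[
w_i=\frac{2v_i-1}{v_i^2}\prod_{l\ne i}\frac{(v_l-1)(v_i+v_l-1)}{v_l(v_l-v_i)},
\qquad W=\sum_{i=1}^N|w_i|.
\]
\STATE Independently for each source example $(\Xt^s,Y)$, draw $i$ with probability $|w_i|/W$. Form $X'$ by keeping each entry $j$ independently with probability $\rho_jv_i^{-\alpha_j}$ and zeroing it otherwise. Set $Y'=\mathrm{sign}(w_i)Y$.
\STATE For classification, minimize the empirical error on the examples $(X',Y')$ over $\cH$. For regression, minimize $\widehat\E[g(\Xt^t)^2]-2W\,\widehat\E[Y'g(X')]$ over $g\in\cE$, to within $\epsilon/8$.
\end{algorithmic}
\end{algorithm}

The probabilities in Step 3 are at most one because $v_i^{\alpha_j}\ge V^{\alpha_j}\ge\rho_j$. The filter has the following guarantee (proof in Appendix~\ref{app:filter}).

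\begin{theorem}\label{thm:filter}
For every shift of size at most $\rho$, every clean law with $|Y|\le1$, and every bounded $f$,
\begin{equation}\label{eq:filter}
\big|W\,\E[Y'f(X')]-\E[Yf(\Xt^t)]\big|\le\|f\|_\lambda\,e^{-N/(2V)},
\qquad W\le\tfrac18(8e)^N.
\end{equation}
Let $\Lambda\ge\Lambda_\lambda(\cH)$ and $N=\lceil2V\ln(8\Lambda/\epsilon)\rceil$. For both tasks, Algorithm~\ref{alg:filter} has excess target risk at most $\epsilon$ with probability at least $1-\delta$, provided that
\[
n\ge C\,\big(\VC(\cH)+\ln(2/\delta)\big)\,(8\Lambda/\epsilon)^{16\rho^{2/\lambda}}.
\]
Here $C$ is an absolute constant. Regression also uses $C(\VC(\cH)+\ln(2/\delta))/\epsilon^2$ unlabeled target examples.
\end{theorem}

\paragraph{Unknown reporting ratios}
\citet{zhou} observed that $\rho_j$ is a ratio of the frequencies of nonzero values in the two domains. A conservative estimate suffices here, and no lower bound on these frequencies is needed (proof in Appendix~\ref{app:ratios}).

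\begin{proposition}\label{prop:ratios}
Suppose that only the bound $\rho$ is known. Given $O(\rho^2d^2\epsilon^{-2}\ln(4d/\delta))$ additional unlabeled examples from each domain, Algorithm~\ref{alg:filter} with estimated ratios has excess risk at most $2\epsilon$ with probability at least $1-2\delta$.
\end{proposition}

\paragraph{Computation}
The filter runs in time polynomial in $d$, $N$, and $n$, so any remaining computational difficulty lies in Step 4. The filter can also answer statistical queries \citep{kearns} of low deletion sensitivity. This gives a polynomial-time learner for the decision lists of \citet{rivest} in the erasure model of \citet{kou} (proof in Appendix~\ref{app:ratios}).

\begin{proposition}\label{prop:lists}
Fix $w\ge1$ and $p\in(0,1)$. Let $X\in\{\pm1\}^d$ have any law, and let $Y$ be given by a decision list of any length whose terms have at most $w$ literals. From examples in which each entry is independently retained with probability $p$, one can find, with probability at least $1-\delta$ and in time $\mathrm{poly}(d,1/\epsilon,\ln(1/\delta))$, such a list with error at most $\epsilon$ on complete records.
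\end{proposition}

\section{Discussion}

Under UCAR, identification holds for every predictor, while the cost of adaptation depends on how the predictor responds to deletions. This gives a criterion for choosing models when reporting may improve. Low deletion sensitivity can be read off an architecture, and it guarantees adaptation whatever the data distribution.

Our upper bounds hold for all clean laws and all shifts of bounded size. The lower bounds are worst-case statements: they use arbitrary labels, true zeros in the clean data, and a completely reported target. A class that fails our criterion may still be adaptable under further assumptions, such as a margin \citep{kou}. The necessity proof also uses integer values, so it does not cover arbitrary real-valued classes.

The exponents are large and we have not optimized them. The results concern feasibility, and we make no claim about performance at practical sample sizes. It remains open to find the exact exponent between the bounds of Theorems~\ref{thm:free} and~\ref{thm:tight}, and to characterize polynomial dependence on $d$ when only one fixed accuracy is required. Underreporting that depends on other underreported covariates also lies outside our analysis.

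\begin{thebibliography}{99}\small

\bibitem[Alweiss et~al.(2021)]{alweiss}
Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194.

\bibitem[Boucheron et~al.(2005)]{boucheron}
Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9.

\bibitem[Choudhury et~al.(2026)]{choudhury}
Choudhury, J.~R., Verchand, K.~A., Samworth, R.~J., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

\bibitem[Cook and Stefanski(1994)]{cook}
Cook, J.~R. and Stefanski, L.~A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association}, 89.

\bibitem[De et~al.(2017)]{de}
De, A., O'Donnell, R., and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

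\bibitem[Decatur and Gennaro(1995)]{decatur}
Decatur, S.~E. and Gennaro, R. (1995). On learning from noisy and incomplete examples. In \emph{COLT}.

\bibitem[Dvir et~al.(2012)]{dvir}
Dvir, Z., Rao, A., Wigderson, A., and Yehudayoff, A. (2012). Restriction access. In \emph{ITCS}.

\bibitem[Genans and Scornet(2026)]{genans}
Genans, F. and Scornet, E. (2026). Increasing missingness to reduce bias: Richardson-SGD with missing data. arXiv:2605.19641.

\bibitem[Goldman and Sloan(1995)]{goldman}
Goldman, S.~A. and Sloan, R.~H. (1995). Can PAC learning algorithms tolerate random attribute noise? \emph{Algorithmica}, 14.

\bibitem[Gopalan et~al.(2016)]{gopalan}
Gopalan, P., Servedio, R., Tal, A., and Wigderson, A. (2016). Degree and sensitivity: tails of two distributions. arXiv:1604.07432.

\bibitem[Huang(2019)]{huang}
Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. \emph{Annals of Mathematics}, 190.

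\bibitem[Kearns(1998)]{kearns}
Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45.

\bibitem[Kenyon and Kutin(2004)]{kenyon}
Kenyon, C. and Kutin, S. (2004). Sensitivity, block sensitivity, and $\ell$-block sensitivity of Boolean functions. \emph{Information and Computation}, 189.

\bibitem[Knop et~al.(2021)]{knop}
Knop, A., Lovett, S., McGuire, S., and Yuan, W. (2021). Log-rank and lifting for AND-functions. In \emph{STOC}.

\bibitem[Kou et~al.(2026)]{kou}
Kou, Y., Wang, Y., and Meka, R. (2026). Learning with erasures. arXiv:2612.39885.

\bibitem[K\"uchenhoff et~al.(2006)]{kuchenhoff}
K\"uchenhoff, H., Mwalili, S.~M., and Lesaffre, E. (2006). A general method for dealing with misclassification in regression: the misclassification SIMEX. \emph{Biometrics}, 62.

\bibitem[Loh and Wainwright(2012)]{loh}
Loh, P.-L. and Wainwright, M.~J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics}, 40.

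\bibitem[Moitra and Saks(2013)]{moitra}
Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. In \emph{FOCS}.

\bibitem[Polyanskiy et~al.(2017)]{polyanskiy}
Polyanskiy, Y., Suresh, A.~T., and Wu, Y. (2017). Sample complexity of population recovery. In \emph{COLT}.

\bibitem[Rivest(1987)]{rivest}
Rivest, R.~L. (1987). Learning decision lists. \emph{Machine Learning}, 2.

\bibitem[Walsh(1935)]{walsh}
Walsh, J.~L. (1935). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society.

\bibitem[Zhou et~al.(2022)]{zhou}
Zhou, H., Balakrishnan, S., and Lipton, Z.~C. (2022). Domain adaptation under missingness shift. arXiv:2211.02093.

\end{thebibliography}

\appendix

\section{Motivating Examples}\label{app:examples}

For a set function $g$, write $\hat g(S)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}g(B)$. If $g(B)=f(x^{-B})$, then $\hat g(S)=D_Sf(x)$. We abbreviate $B\cup\{j\}$ and $B\setminus\{j\}$ as $B+j$ and $B-j$.

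\textbf{Example~\ref{ex:trees}.}
For fixed $x$, the function $g(B)=h(x^{-B})$ is a decision tree of depth at most $k$ in the bits $\ind[j\in B]$. We may assume that no path queries a bit twice. Suppose the root queries $j$ and has subtrees $g_0$ and $g_1$. For $j\notin S$, we have $\hat g(S)=\hat g_0(S)$ and $\hat g(S+j)=\hat g_1(S)-\hat g_0(S)$. Each level therefore multiplies the bound on $\sum_S\lambda^{|S|}|\hat g(S)|$ by at most $1+2\lambda$.

\textbf{Example~\ref{ex:lists}.}
A deletion cannot make a rule fire. So only deletions within the first firing rule can change the output. For max pooling, choose one maximizing feature for each channel. Deleting any other feature leaves all the maxima unchanged.

\textbf{Example~\ref{ex:and}.}
At the all-ones record, $D_Sh=(-1)^{|S|}$ for every $S\subseteq[k]$.

\section{Necessary Conditions for Adaptation}\label{app:lower}

In this section, the target is complete and the source retains each entry with probability $p=1/\rho$. For a finitely supported signed measure $\nu$ on $\R^d$, let $\tilde\nu$ be its image under source masking. Write $\langle\nu,f\rangle=\sum_x\nu(x)f(x)$ and $\|\nu\|_1=\sum_x|\nu(x)|$. We use Le Cam's two-point method in the following form.

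\begin{lemma}\label{lem:twopoint}
Suppose $\|\nu\|_1\le1$, $f\in\cF$, and $\Delta=\langle\nu,f\rangle>0$. Let $\epsilon<\Delta/2$ for classification, or $\epsilon<\Delta^2$ for regression. Any learner that attains excess risk at most $\epsilon$ with probability at least $2/3$, for every clean law with $X$ in the support of $\nu$, needs $n\ge1/(3\|\tilde\nu\|_1)$.
\end{lemma}

\begin{proof}
Let $\mu=|\nu|/\|\nu\|_1$, and define two clean laws by
\[
P_\pm(x,y)=\tfrac12\big(\mu(x)\pm y\nu(x)\big),\qquad y\in\{\pm1\}.
\]
They have the same covariate law, so the learner receives the same side information under both. Their labeled source laws are $\frac12(\tilde\mu\pm y\tilde\nu)$, which are at total variation distance $\|\tilde\nu\|_1$. Let $r_\pm$ denote the target risks, and write $f=h-h_0$.

In classification, every classifier $\hat h$ has $r_+(\hat h)+r_-(\hat h)=1$, whereas $r_+(h)+r_-(h_0)=1-\Delta$. So its two excess risks sum to at least $\Delta$.

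In regression, $r_\pm(g)=1\mp2\langle\nu,g\rangle+\langle\mu,g^2\rangle$, so $r_+(g)+r_-(g)\ge2$ for every $g$. Since $\Delta\le1$, the functions $\pm\Delta f$ lie in $\cE$, and $r_\pm(\pm\Delta f)\le1-\Delta^2$. So the two excess risks sum to at least $2\Delta^2$.

In either task, no output is successful under both laws. The event of success under $P_+$ thus has probability at least $2/3$ under $P_+$ and at most $1/3$ under $P_-$. Total variation is subadditive over independent examples, so $n\|\tilde\nu\|_1\ge1/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{VC dimension.} Let $X$ be uniform on $D\ge1$ shattered points, and choose $h\in\cH$ with a uniformly random pattern on them. Use the labels $2h(X)-1$ for classification and $h(X)-h_0(X)$ for regression. The benchmark risk is zero. Give the learner the clean examples, which can only help it.

If $n\le D/2$, at least half of the points are unseen, and the values of $h$ there are independent fair bits. With probability at least $1/2$, the learner gets at least half of these bits wrong. In regression, we read off its guesses by rounding its output plus $h_0$ to $\{0,1\}$, and each wrong guess costs at least $1/4$. In both tasks, the excess risk is then at least $1/16>1/25$. Hence $n(\cH,\frac1{25},\rho)>D/2$.

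\emph{Interactions.} Let $\cS$ be the family of $k$-sets with $D_Sf(x)\ne0$, and assume that it is nonempty. Every $S\in\cS$ lies in the support of $x$. With $\delta_z$ denoting the point mass at $z$, put
\[
\nu=\frac1{2^k|\cS|}\sum_{S\in\cS}\mathrm{sign}(D_Sf(x))\sum_{B\subseteq S}(-1)^{|S\setminus B|}\delta_{x^{-B}}.
\]
Then $\|\nu\|_1\le1$. Each $D_Sf(x)$ in the sum is a nonzero integer, so $\langle\nu,f\rangle\ge2^{-k}$.

Identify a masked version of $x$ with its mask $\xi$ on the support of $x$, and let $\pi$ be the law of this mask. Masking $x^{-B}$ gives the law $\pi$ conditioned on $\xi_j=0$ for all $j\in B$. This law has density $\prod_{j\in B}(1-\xi_j)/(1-p)$ with respect to $\pi$. After masking, the inner sum in $\nu$ therefore has density
\[
\chi_S(\xi)=\prod_{j\in S}\Big(\frac{1-\xi_j}{1-p}-1\Big).
\]
Under $\pi$, the factors are independent, with mean zero and variance $p/(1-p)=1/(\rho-1)$. So the functions $\chi_S$ are orthogonal, and Cauchy--Schwarz gives
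\[
\|\tilde\nu\|_1\le2^{-k}(\rho-1)^{-k/2}|\cS|^{-1/2}.
\]
Since $5^{-k}<4^{-k}\le2^{-k}/2$, Lemma~\ref{lem:twopoint} applies to both tasks at $\epsilon=5^{-k}$. It gives
\[
|\cS|\le9\,n(\cH,5^{-k},\rho)^2\,(4(\rho-1))^{-k}.
\]
The claim follows because $|D_Sf(x)|\le2^k$.
\end{proof}

\section{From Single Deletions to All Interactions}\label{app:sensitivity}

We prove Theorem~\ref{thm:structure}. Fix $d$ and $\sigma\ge1$. Let $\cG$ be the finite collection of all functions $g:2^E\to\{-1,0,1\}$, over all ground sets $E\subseteq[d]$, such that
\begin{equation}\label{eq:onesided}
\big|\{j\in E\setminus B:g(B+j)\ne g(B)\}\big|\le\sigma
\qquad\text{for every }B\subseteq E.
\end{equation}
It contains $B\mapsto f(x^{-B})$ for every $x$. It is also closed under restriction: for disjoint $A,E'\subseteq E$, the function $g_A(B)=g(A\cup B)$ on subsets of $E'$ belongs to $\cG$.

Put $\theta=1/(10\sigma+1)$. For $R\subseteq E$, let
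\[
U(R)=\{j\in R:g(R-j)\ne g(R)\}.
\]
Condition \eqref{eq:onesided} does not bound $|U(R)|$, but it does bound its average over a sparse random set.

\begin{lemma}\label{lem:random}
Let $g\in\cG$, and let $R$ contain each element of $E$ independently with probability $\theta$. Then $\E|U(R)|\le\frac1{10}$ and $P(g(R)\ne g(\emptyset))\le\frac1{10}$.
\end{lemma}

\begin{proof}
Call $j$ pivotal if $g(R+j)\ne g(R-j)$. This event is independent of whether $j\in R$. Let $I(\tau)$ be the expected number of pivotal elements when the inclusion probability is $\tau$. At most $\sigma$ pivotal elements lie outside $R$, so $(1-\tau)I(\tau)\le\sigma$. Hence
\[
\E|U(R)|=\theta I(\theta)\le\frac{\sigma\theta}{1-\theta}=\frac1{10}.
\]
By the Margulis--Russo formula, the derivative of $P_\tau(g(R)\ne g(\emptyset))$ in $\tau$ is
\[
\sum_j\E_\tau\big[\ind[g(R+j)\ne g(\emptyset)]-\ind[g(R-j)\ne g(\emptyset)]\big]\le I(\tau).
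\]
The probability is zero at $\tau=0$, and $I(\tau)\le\sigma/(1-\theta)$ on $[0,\theta]$. Integrating proves the second bound.
\end{proof}

Call $M\subseteq E$ a \emph{minimal block} of $g$ if $g(M)\ne g(\emptyset)$ and $g(A)=g(\emptyset)$ for all $A\subsetneq M$. Let $a_k$ be the largest number of minimal blocks of size $k$ of any $g\in\cG$, and set $a_0=1$.

\begin{lemma}\label{lem:blocks}
For every $k\ge0$, we have $a_k\le(16/\theta)^k\le(176\sigma)^k$.
\end{lemma}

\begin{proof}
We use induction on $k$. Fix $k\ge1$ and $g\in\cG$, and let $\mathcal M$ be the family of minimal blocks of $g$ of size $k$. Draw $R$ as in Lemma~\ref{lem:random}. Say that $R$ \emph{marks} $M\in\mathcal M$ if
\[
U(R)\subseteq M\subseteq R
\qquad\text{and}\qquad
|M\setminus U(R)|\le k/2.
\]

\emph{Step 1: a block contained in $R$ is often marked.}
Condition on $M\subseteq R$. Then $R\setminus M$ is a random subset of $E\setminus M$ with inclusion probability $\theta$. The first bound of Lemma~\ref{lem:random}, applied to $g_M$ on $E\setminus M$, shows that $U(R)\not\subseteq M$ with probability at most $1/10$.

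For $j\in M$, minimality gives $g(M)\ne g(M-j)$. So $j\in U(R)$ unless $g(R)\ne g(M)$ or $g(R-j)\ne g(M-j)$. Each of these two events has probability at most $1/10$, by the second bound of Lemma~\ref{lem:random} applied to $g_M$ and $g_{M-j}$ on $E\setminus M$. Thus $|M\setminus U(R)|$ has mean at most $k/5$, and it exceeds $k/2$ with probability at most $2/5$. We obtain
\begin{equation}\label{eq:marked}
P(R\text{ marks }M\mid M\subseteq R)\ge\tfrac12.
\end{equation}

\emph{Step 2: few nearby blocks are contained in $R$.}
Let $Z_M$ count the blocks $M'\in\mathcal M$ with $M'\subseteq R$ and $|M'\setminus M|\le k/2$. Suppose $M'\in\mathcal M$ has $|M'\setminus M|=i\ge1$, and put $A=M\cap M'$. Then $M'\setminus M$ is a minimal block of $g_A$ on $E\setminus M$. There are $\binom ki$ choices of $A$, and at most $a_i$ such blocks for each choice. Hence
\begin{equation}\label{eq:nearby}
\E[Z_M\mid M\subseteq R]
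\le\sum_{0\le i\le k/2}\binom ki a_i\theta^i
\le\sum_{0\le i\le k/2}\binom ki16^i
\le\frac{16^k}4.
\end{equation}
The middle inequality is the induction hypothesis. The last sum equals $1$ for $k=1$, and is at most $2^k4^k\le16^k/4$ for $k\ge2$.

\emph{Step 3: counting.}
If $R$ marks both $M$ and $M'$, then $U(R)\subseteq M$ gives
\[
|M'\setminus M|\le|M'\setminus U(R)|\le k/2.
\]
So for each marked $M$, the count $Z_M$ is at least the total number of marked blocks. It follows that, for every $R$,
\[
\sum_{M\text{ marked by }R}\frac1{Z_M}\le1.
\]
On the other hand, $Z_M\ge1$ when $M\subseteq R$. By Cauchy--Schwarz, \eqref{eq:marked}, and \eqref{eq:nearby},
\[
\E\Big[\frac{\ind[R\text{ marks }M]}{Z_M}\,\Big|\,M\subseteq R\Big]
\ge\frac{P(R\text{ marks }M\mid M\subseteq R)^2}{\E[Z_M\mid M\subseteq R]}
\ge16^{-k}.
\]
Since $P(M\subseteq R)=\theta^k$, summing over $M$ gives $|\mathcal M|\,\theta^k16^{-k}\le1$.
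\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\lambda=1/(1056\sigma)$, and let $L$ be the maximum of $\sum_S\lambda^{|S|}|\hat g(S)|$ over $g\in\cG$. It is finite because $\cG$ is finite.

Fix $g\in\cG$. If $S\ne\emptyset$ and $\hat g(S)\ne0$, then $g$ is not constant on the subsets of $S$, so $S$ contains a minimal block $M$. For any $S\supseteq M$, the definition of $\hat g$ gives
\[
\hat g(S)=\sum_{A\subseteq M}(-1)^{|M\setminus A|}\,\widehat{g_A}(S\setminus M),
\]
where $g_A$ has ground set $E\setminus M$. Therefore $\sum_{S\supseteq M}\lambda^{|S|}|\hat g(S)|\le(2\lambda)^{|M|}L$. Summing over minimal blocks and applying Lemma~\ref{lem:blocks},
\[
L\le1+L\sum_{k\ge1}(352\sigma\lambda)^k=1+L\sum_{k\ge1}3^{-k}=1+\frac L2.
\]
Hence $L\le2$.
\end{proof}

\section{Analysis of the Signed Missingness Filter}\label{app:filter}

For $u\in\mathbb C^d$, define
\[
T_uf(x)=\sum_{B\subseteq[d]}f(x^{-B})\prod_{j\in B}(1-u_j)\prod_{j\notin B}u_j.
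\]
For $u\in[0,1]^d$, this is the mean of $f$ after each entry $j$ is independently retained with probability $u_j$. We have
\begin{equation}\label{eq:T}
T_{a\odot z}f=T_a(T_zf),
\qquad
T_zf(x)=\sum_SD_Sf(x)\prod_{j\in S}(1-z_j).
\end{equation}
For $a,z\in[0,1]^d$, these identities follow from composing masks and from M\"obius inversion. They are polynomial identities, so they also hold for complex $a$ and $z$.

\begin{lemma}\label{lem:halfplane}
Let $0\le\alpha_j\le\lambda/2\le1/4$, and let $u(v)=(v^{-\alpha_j})_{j\le d}$, using the principal branch. Then $|T_{u(v)}f(x)|\le\|f\|_\lambda$ for every $x$ and every $v$ with $\operatorname{Re}v\ge1/2$.
\end{lemma}

\begin{proof}
Let $r=\max\{1,|v|\}$ and $\zeta=\log(v/r)$. If $|v|\ge1$, then $|\zeta|=|\arg v|\le\pi/2$. Otherwise $1/2\le|v|<1$ and $|\arg v|\le\pi/3$, so $|\zeta|^2\le(\ln2)^2+(\pi/3)^2<(\pi/2)^2$.

Write $u(v)=a\odot z$, with $a_j=r^{-\alpha_j}\in[0,1]$ and $z_j=e^{-\alpha_j\zeta}$. By convexity and $e^{\pi/8}<3/2$,
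\[
|1-z_j|\le e^{\pi\alpha_j/2}-1\le2\alpha_j\le\lambda.
\]
The second identity in \eqref{eq:T} now gives $\sup_x|T_zf(x)|\le\|f\|_\lambda$. The first identity completes the proof, since $T_a$ is an average.
\end{proof}

\begin{lemma}\label{lem:extrapolate}
Let $\psi$ be holomorphic on $\operatorname{Re}v>0$, with $|\psi|\le A$ on $\operatorname{Re}v\ge1/2$. The nodes and weights of Algorithm~\ref{alg:filter} satisfy
\[
\Big|\psi(1)-\sum_iw_i\psi(v_i)\Big|\le Ae^{-N/(2V)},
\qquad W\le\tfrac18(8e)^N.
\]
\end{lemma}

\begin{proof}
Consider the rational function
\[
K(v)=\frac1{v(v-1)}\prod_{l=1}^N\frac{(v_l-1)(v+v_l-1)}{v_l(v_l-v)}.
\]
Its poles in $\operatorname{Re}v\ge1/2$ are simple and lie at $1,v_1,\dots,v_N$. The residues are $1,-w_1,\dots,-w_N$. On the line $v=\frac12+\mathrm iy$, we have $|v+v_l-1|=|v_l-v|$, and so
\[
|K(v)|=\frac1{\frac14+y^2}\prod_l\Big(1-\frac1{v_l}\Big).
\]
Apply the residue theorem to $K\psi$ on large half-discs bounded by this line. The arcs contribute nothing in the limit, because $K(v)=O(|v|^{-2})$. Since $\int_\R(\frac14+y^2)^{-1}dy=2\pi$ and $v_l\le2V$,
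\[
\Big|\psi(1)-\sum_iw_i\psi(v_i)\Big|\le A\prod_l\Big(1-\frac1{v_l}\Big)\le Ae^{-N/(2V)}.
\]

In the formula for $w_i$, the leading factor is at most $1$. The factor indexed by $l$ has modulus at most $4V/|v_l-v_i|=4N/|l-i|$. Therefore
\[
W\le\sum_{i=1}^N\frac{(4N)^{N-1}}{(i-1)!\,(N-i)!}
=\frac{(8N)^{N-1}}{(N-1)!}
=8^{N-1}\frac{N^N}{N!}\le\frac{(8e)^N}8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
\emph{Bias.} Since $\rho_j\le\rho$, we have $\alpha_j\le\lambda/2$. Put $\psi(v)=\E[Y\,T_{u(v)}f(\Xt^t)]$. This is a polynomial in the functions $v^{-\alpha_j}$, so it is holomorphic on $\operatorname{Re}v>0$. By Lemma~\ref{lem:halfplane}, it is bounded by $\|f\|_\lambda$ on $\operatorname{Re}v\ge1/2$. Also $\psi(1)=\E[Yf(\Xt^t)]$.

Given the index $i$ in Step 3, the entries of the clean record survive in $X'$ independently, with probabilities
\[
(1-m^s_j)\rho_jv_i^{-\alpha_j}=(1-m^t_j)v_i^{-\alpha_j}.
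\]
Hence $W\,\E[Y'f(X')]=\sum_iw_i\psi(v_i)$, and Lemma~\ref{lem:extrapolate} gives \eqref{eq:filter}. For the stated $N$, the bias is at most $\epsilon/8$ on $\cF$, and by linearity on $\cE$. Since $2\ln(8e)<7$, we also have $W\le\overline W:=3(8\Lambda/\epsilon)^{7V}$.

\emph{Sampling error.} We use the standard uniform convergence bound \citep[Section~3]{boucheron}. For $n$ i.i.d.\ examples with $|y|\le1$, with probability at least $1-\delta/2$, the empirical means of $yg(x)$ and $g(x)^2$ are within
\[
C_0\sqrt{(\VC(\cH)+\ln(2/\delta))/n}
\]
of their expectations for all $g\in\cE$, where $C_0$ is an absolute constant. This follows from the $O(\sqrt{\VC/n})$ bound on Rademacher averages, their invariance under convex hulls, the contraction principle, and the bounded differences inequality.

Apply this bound to the filtered sample and to the unlabeled target sample. Because $\overline W^2/\epsilon^2\le9(8\Lambda/\epsilon)^{16V}$, the stated sample sizes ensure that, with probability at least $1-\delta$, every $g\in\cE$ satisfies
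\[
\big|W\widehat\E[Y'g(X')]-\E[Yg(\Xt^t)]\big|\le\frac{3\epsilon}{16},
\qquad
\big|\widehat\E[g(\Xt^t)^2]-\E[g(\Xt^t)^2]\big|\le\frac\epsilon{16}.
\]

\emph{Excess risk.} In classification, the target risk of $h=h_0+f$ is a constant minus $\E[Yf(\Xt^t)]$, and Step 4 maximizes $\widehat\E[Y'f(X')]$. The excess risk is thus at most $3\epsilon/8$. In regression, the objective in Step 4 is within $7\epsilon/16$ of the target risk minus $\E[Y^2]$, uniformly on $\cE$. The excess risk is thus at most $7\epsilon/8+\epsilon/8=\epsilon$.
\end{proof}

\section{Proofs of the Characterizations}\label{app:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), with exponent $c$. Lemma~\ref{lem:lower} gives $\VC(\cH_d)\le2(25b_d)^c$ and, for all $f$, $x$, and $k\ge1$,
\[
\sum_{|S|=k}|D_Sf(x)|\le9b_d^{2c}\Big(\frac{25^c}{2(\rho-1)}\Big)^k.
\]
Take $\lambda=\min\{\frac12,(\rho-1)25^{-c}\}$. Multiplying by $\lambda^k$ and summing over $k$ gives $\Lambda_\lambda(\cH_d)\le1+9b_d^{2c}$. Since $b_d\ge2$, this proves (b) with a larger exponent. Theorem~\ref{thm:filter}, with $\delta=1/3$, shows that (b) implies (c). Finally, (c) implies (a) trivially.
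\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Assume (a). Lemma~\ref{lem:lower} bounds the VC dimension. Its case $k=1$ bounds the sensitivity, because $n(\cH,\frac15,\rho)\le n(\cH,\frac1{25},\rho)$ and
\[
\sigma(f)\le\sup_x\sum_j|D_{\{j\}}f(x)|.
\]
This proves (b).

For any class, Theorem~\ref{thm:structure} gives $\Lambda_\lambda(\cH)\le2$ at $\lambda=1/(1056\sigma(\cH))$. Substituting into Theorem~\ref{thm:filter} proves \eqref{eq:free}. Hence (b) implies (c), which implies (a) trivially.
\end{proof}

\section{Lower Bound on the Exponent}\label{app:tight}

We prove Theorem~\ref{thm:tight}. The first step uses the generating function method from population recovery \citep{de,polyanskiy}. The second step makes a group of $\sigma$ entries behave like one entry that is retained with probability $q=\rho^{-\sigma}$.

\emph{Step 1: a signed measure on counts.}
Since $\kappa<1/q-1$, we can fix a small $\gamma\in(0,1)$ such that
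\[
\beta:=\frac1{1+\gamma(1/q-1)}<(1+\gamma)^{-\kappa}.
\]
The function
\[
\phi(z)=\Big(1+\gamma\frac{1+z}{1-z}\Big)^{-1}=\frac{1-z}{1+\gamma-(1-\gamma)z}
\]
is holomorphic in a neighborhood of the closed unit disc, and $\phi(0)=1/(1+\gamma)$. For $z\ne1$ in that disc, $\operatorname{Re}\frac2{1-z}\ge1$. It follows that $|\phi(z)|\le1$ and $|\phi(1-q+qz)|\le\beta$ on the disc.

By Cauchy--Schwarz and Parseval, the Taylor coefficients of a function $\Phi$ holomorphic near the closed disc have absolute sum at most $|\Phi(0)|+2\max_{|z|=1}|\Phi'(z)|$. So there is $C_1\ge1$, depending only on $\gamma$ and $q$, such that for all $N\ge1$ this sum is at most $C_1N$ for $\phi(z)^N$ and at most $C_1N\beta^N$ for $\phi(1-q+qz)^N$.

Truncate the series of $\phi^N$ so that the discarded coefficients have absolute sum at most $\beta^N$, and divide by $C_1N$. The polynomial $(1-q+qz)^a$ is the generating function of $\mathrm{Bin}(a,q)$. We therefore obtain real numbers $c_0,\dots,c_L$ with
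\begin{equation}\label{eq:counts}
\sum_a|c_a|\le1,
\qquad c_0=\frac{(1+\gamma)^{-N}}{C_1N},
\qquad\Big\|\sum_ac_a\mathrm{Bin}(a,q)\Big\|_1\le2\beta^N.
\end{equation}

\emph{Step 2: hiding partly erased groups.}
Split $d=G\sigma$ features into $G\ge L$ groups of size $\sigma$. Call a group \emph{full} if all its entries are nonzero. Let $h_0$ indicate that some group is full, and take $\cH=\{h_0,1\}$ and $f=1-h_0$. Example~\ref{ex:lists} gives $\sigma(\cH)\le\sigma$.

Define a law $\pi_a$ on $\{0,1\}^d$ as follows. Choose $a$ groups uniformly at random and make them full. Give each other group an independent, uniformly random pattern that is not full. The measure $\nu=\sum_ac_a\pi_a$ has $\|\nu\|_1\le1$ and $\langle\nu,f\rangle=c_0$.

Let $Q$ be the law, after masking, of a uniformly random pattern that is not full. Let $Q'$ be the law of a masked full group, conditioned on no longer being full. Since $Q$ gives positive mass to every pattern that is not full, $\chi^2(Q'\|Q)<\infty$.

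Under $\tilde\pi_a$, the number $a'$ of full groups has law $\mathrm{Bin}(a,q)$, and their positions are uniform. Given these positions, the other groups are generated by choosing a uniform set $J$ of $a-a'$ of them, and drawing independently from $Q'$ on $J$ and from $Q$ elsewhere. The $\chi^2$ divergence of this mixture from $Q^{\otimes(G-a')}$ is
\[
\E\big[(1+\chi^2(Q'\|Q))^{|J\cap J'|}\big]-1,
\]
where $J'$ is an independent copy of $J$. It tends to zero as $G\to\infty$, since $|J|\le L$. Consequently,
\[
\Big\|\tilde\pi_a-\sum_{a'}\mathrm{Bin}(a,q)(a')\,\Pi_{a'}\Big\|_1\to0,
\]
where $\Pi_{a'}$ has $a'$ uniformly placed full groups and draws the rest independently from $Q$. The laws $\Pi_{a'}$ do not depend on $a$. By \eqref{eq:counts}, $\|\tilde\nu\|_1\le3\beta^N$ for large $G$.

\emph{Step 3: conclusion.}
Lemma~\ref{lem:twopoint} gives $n(\cH,\epsilon,\rho)\ge\beta^{-N}/9$ whenever $\epsilon<c_0/2$. As $\epsilon\to0$, the largest $N$ satisfying this condition is $(1-o(1))\ln(1/\epsilon)/\ln(1+\gamma)$. Since $\ln(1/\beta)>\kappa\ln(1+\gamma)$, the lower bound exceeds $\epsilon^{-\kappa}$ for all small $\epsilon$. \qed

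\section{Unknown Ratios and Decision Lists}\label{app:ratios}

\begin{proof}[Proof of Proposition~\ref{prop:ratios}]
Let $q^e_j=P(\Xt^e_j\ne0)$, so that $q^t_j=\rho_jq^s_j$. Put $\gamma=\epsilon/(32\rho d)$. By Hoeffding's inequality, with probability at least $1-\delta$, all $2d$ empirical frequencies $\hat q^e_j$ are within $\gamma$ of their means. Define
\[
\hat\rho_j=\frac{\max\{0,\hat q^t_j-\gamma\}}{\hat q^s_j+\gamma},
\]
truncated at $\rho$. On the good event, the fraction is at most $\rho_j$, so the truncation has no effect. Moreover,
\[
\hat\rho_jq^s_j\ge\hat\rho_j(\hat q^s_j+\gamma)-2\gamma\rho\ge q^t_j-4\gamma\rho.
\]

Because $\hat\rho_j\le\rho_j$, the numbers $\hat\rho_j(1-m^s_j)\le1-m^t_j$ are valid reporting probabilities. They define an auxiliary target whose ratios are exactly $\hat\rho_j$. Couple its mask monotonically with the true target mask. The two records then differ with probability at most
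\[
\sum_j(q^t_j-\hat\rho_jq^s_j)\le4\gamma\rho d=\epsilon/8.
\]
All losses on the benchmark class lie in $[0,4]$. So risks in the two targets differ by at most $\epsilon/2$, and excess risks by at most $\epsilon$. For classification, Theorem~\ref{thm:filter} applied to the auxiliary target finishes the proof.

For regression, the term $\widehat\E[g(\Xt^t)^2]$ is still computed from the true target, and only the correlation term is affected. The coupling changes $\E[Yg]$ by at most $\epsilon/4$. This adds at most $\epsilon/2$ to the uniform error of the objective in Step 4, and hence at most $\epsilon$ to the excess risk.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lists}]
We run Rivest's greedy algorithm with estimated errors. There are $K\le(2d+1)^w$ terms, including the empty term, which always fires. Extend each literal to be false at zero, and put $\tau=\epsilon/(2K)$.

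Given the list built so far and an unused term $T$, let $f_T$ indicate that $T$ fires and no term already in the list does. This function is a rule list of width $w$, so Theorem~\ref{thm:structure} gives $\|f_T\|_\lambda\le2$ for $\lambda=1/(1056w)$. For $y\in\{\pm1\}$, apply \eqref{eq:filter} with $\rho=1/p$, with $N=\lceil2V\ln(4/\tau)\rceil$, and with the label replaced by $\ind[Y\ne y]$. Together with Hoeffding's inequality, this estimates
\[
P(f_T(X)=1,\ Y\ne y)
\]
to within $\tau$, with failure probability at most $\delta/(2K^2)$, from polynomially many fresh examples.

Append any rule $(T,y)$ whose estimate is at most $\tau$, and stop once the empty term is appended. There are at most $2K^2$ estimates in total, so all are accurate with probability at least $1-\delta$. On that event a suitable rule always exists, because the first rule of the true list whose term is still unused has error zero. Each appended rule contributes at most $2\tau$ to the final error, which is therefore at most $2\tau K=\epsilon$.
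\end{proof}

\section{A Threshold when Indicators Are Observed}\label{app:indicators}

\begin{proof}[Proof of Proposition~\ref{prop:indicators}]
Identify $\{\pm1\}^d$ with $\mathbb F_2^d$. For large $d$, there is a linear code $\mathcal C$ whose distance and dual distance both exceed $d/10$. Indeed, a random subspace of dimension $\lfloor d/2\rfloor$ works by a union bound, since the binary entropy of $1/10$ is less than $1/2$. Let $h$ be the indicator of $\mathcal C$, and let $\cH=\{0,h\}$.

\emph{Severe missingness.}
Let $\nu$ be half the difference between the uniform laws on $\mathcal C$ and on another coset. Then $\langle\nu,h\rangle=1/2$. Under both laws, any set of at most $d/10$ coordinates is uniform. At retention probability $0.05$, more than $d/10$ coordinates survive with probability $e^{-\Omega(d)}$. Thus $\|\tilde\nu\|_1\le e^{-\Omega(d)}$, and Lemma~\ref{lem:twopoint} gives the lower bound.

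\emph{Mild missingness.}
Let $p=0.99$. For a codeword $c$, put
\[
g_c(\tilde x)=(1-1/p)^{|\{j:\tilde x_j=-c_j\}|}\in[-1,1].
\]
Set $g(\tilde x)=g_c(\tilde x)$ if some codeword $c$ differs from $\tilde x$ in at most $d/20$ places, counting zeros as differences. Such a codeword is unique. Otherwise set $g(\tilde x)=0$.

Fix a clean record $x$. If no codeword is within distance $d/20$ of $x$, then $g(\tilde x)=0=h(x)$ for every mask. Otherwise let $c$ be that codeword, at distance $k$. Then $g(\tilde x)$ is either $g_c(\tilde x)$ or zero, and
\[
\E\,g_c(\tilde x)=\ind[k=0]=h(x),
\qquad
\E|g_c(\tilde x)|=(0.02)^k.
\]
If $k\le d/40$, then $g$ and $g_c$ differ only when more than $d/40$ entries are erased, which has probability $e^{-\Omega(d)}$. If $k>d/40$, then $h(x)=0$ and $\E|g(\tilde x)|\le(0.02)^{d/40}$. In all cases $|\E\,g(\tilde x)-h(x)|\le e^{-ad}$, for an absolute constant $a>0$.

For $\epsilon\ge2e^{-ad}$, averaging $Yg(\Xt^s)$ over $O(\epsilon^{-2})$ examples estimates $\E[Yh(X)]$ to within $\epsilon$, with probability at least $2/3$. Choosing between $h$ and $0$ by the sign of this estimate gives excess risk at most $\epsilon$. For smaller $\epsilon$, use only complete examples. This takes $O(p^{-d}\epsilon^{-2})=\mathrm{poly}(1/\epsilon)$ source examples.
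\end{proof}

\end{document}
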